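\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Sph}{\mathbb{S}^{n-1}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\op}[1]{\|#1\|_{\mathrm{op}}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]

\title{Power Iteration for Tensor PCA Does Not Need Random Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study randomly initialized power iteration on a noisy rank-one tensor of order $k\ge3$ in dimension $n$. Under Gaussian noise, the method finds the signal once its strength exceeds the operator norm of the noise by a factor of about $n^{(k-2)/2}$. The known guarantees for arbitrary noise require a factor $n^{(k-1)/2}$. We ask how much of this gap is due to the randomness of the noise, and find that none of it is. First, the threshold $n^{(k-2)/2}$ and the doubly logarithmic iteration count of Wu and Zhou (2024) hold for every noise tensor, and restarts recover their polylogarithmic gain. Second, for $k=3$ and $k=4$ we determine the limiting worst-case failure probability exactly. The worst noise makes power iteration imitate a Chebyshev polynomial. Third, on an arbitrary tensor, the alternating power method approximates the operator norm within a factor $O(n^{(k-2)/2})$ after $O(\log\log n)$ steps. The same holds for power iteration on an arbitrary symmetric tensor, and both ratios are tight. The proofs bound the logarithmic capacity of the set of bad initializations.
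\end{abstract}

\section{Introduction}

Many estimation problems, including the method of moments for latent variable models \citep{aghkt}, reduce to finding a rank-one tensor in a noisy one. The basic instance is tensor PCA \citep{rm}, where one observes
\begin{equation}\label{eq:model}
\bT=\lambda v^{\otimes k}+\bE\in(\R^n)^{\otimes k}.
\end{equation}
Here $k\ge3$, $\lambda>0$, and $v\in\Sph$ is the unknown signal. The theory usually takes $\bE$ to have standard Gaussian entries, so that $\op{\bE}\asymp\sqrt n$. In applications $\bE$ comes from sampling error or model misspecification. Its entries then depend on each other and on $v$, and often only a bound on $\op{\bE}$ is available.

For Gaussian noise, $v$ can be recovered in polynomial time when $\lambda$ is of order about $n^{k/4}$, for example by sum-of-squares methods \citep{hss} or by averaged Markov chains \citep{ds}. Power iteration needs a stronger signal, but its simplicity has made it a standard method. \citet{rm} gave a deterministic analysis, which shows that a random start succeeds if $\lambda/\op{\bE}\gg n^{(k-1)/2}$. They conjectured that the true threshold for Gaussian noise is smaller by a factor $\sqrt n$:
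\begin{equation}\label{eq:threshold}
\lambda/\op{\bE}\asymp n^{(k-2)/2}.
\end{equation}
\citet{huang} confirmed this exponent for i.i.d.\ Gaussian entries. \citet{wz} then analyzed the transition in terms of $\gamma=\lambda n^{-(k-1)/2}$. When $1\ll\gamma\le n^{o(1)}$, they showed that convergence takes $(1+o(1))\log_{k-1}(\log n/\log\gamma)$ steps. When $(\log n)^{-(k-2)/2}\ll\gamma\lesssim1$, it still occurs, after a wait of $\exp(O(\gamma^{-2/(k-2)}))$ steps.

The conjecture and both proofs rest on one property of Gaussian noise: at every step, its component along $v$ is about $\sqrt n$ times smaller than $\op{\bE}$. The literature on deterministic noise follows the same division. For orthogonal tensors of order three, \citet{aghkt} require $\op{\bE}\lesssim\lambda/n$. \citet{wa} reach $\lambda/\sqrt n$ by assuming that the component of the noise along the signal is $O(\lambda/n)$ at every iterate, and they note that for unstructured noise their condition reduces to the earlier one. The tolerance $\lambda/\sqrt n$ is also available if the random start is replaced by a spectral one \citep{agj}. See \citet{ay} for a recent perturbation analysis from warm starts.

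For a general $\bE$ near the threshold \eqref{eq:threshold}, the noise along $v$ can exceed the signal term of the first step by a factor $\sqrt n$. It can then erase or reverse the initial correlation. This suggests a question that we have not seen raised: \emph{which parts of the Gaussian picture actually require the noise to be random?}

\subsection{Our contribution}

Up to constants, random noise gives power iteration one advantage only: it removes the need to restart.

\paragraph{Algorithmic threshold.}
If $\lambda/\op{\bE}\gg n^{(k-2)/2}$, a single run from a uniform start converges with high probability, for every $\bE$ (Theorem~\ref{thm:main}). For a rank-one signal this improves the deterministic guarantees for random starts by a factor $\sqrt n$. It covers symmetric noise, noise that depends on $v$, and the sub-Gaussian noise proposed as a future direction by \citet{wz}. Other local methods need not share this property. For odd $k$, gradient flow has the same exponent as power iteration under Gaussian noise \citep{bgj}, but we show that it needs a ratio $n^{(k-1)/2}$ in the worst case.

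\paragraph{Number of iterations and restarts.}
Above the threshold we determine the worst-case number of iterations up to an additive constant. It agrees to first order with the Gaussian one. Below the threshold, independent restarts replace the waiting time of \citet{wz}. Polynomially many of them lower the threshold by the same factor $(\log n)^{(k-2)/2}$.

\paragraph{The worst noise.}
Suppose that $k\in\{3,4\}$ and $\lambda/\op{\bE}\ge\Gamma n^{(k-2)/2}$, with $\Gamma$ fixed. We show that the largest possible probability of never converging tends to
\[
\PP\big(|Z|\le 2\,\Gamma^{-1/(k-2)}\big),\qquad Z\sim\mathsf N(0,1).
\]
Under Gaussian noise, this probability tends to zero. For $k\ge5$ our upper and lower bounds differ by a factor of two in the cutoff for $|Z|$.

\paragraph{Arbitrary tensors.}
The argument does not need a planted signal. From a random start, power iteration on any symmetric tensor reaches a value of order $n^{-(k-2)/2}\op{\bT}$ in $O(\log\log n)$ steps. So does the alternating power method of \citet{ddv} on any tensor. With polynomially many restarts, the ratio becomes $(\log n/n)^{(k-2)/2}$. These are the ratios of the approximation algorithms of \citet{hlz} and \citet{so}, respectively. The earlier global results for power methods that we know of either give convergence to a critical point \citep{usch} or assume low-rank structure \citep{aghkt,sv}.

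\paragraph{Capacity in place of Gaussian conditioning.}
Our starting point is the recurrence $X_{t+1}=\gamma(X_t+Z_t)^{k-1}$, $X_0=0$, to which \citet{wz} reduce the Gaussian problem. Fix $Z_1,Z_2,\dots$ arbitrarily. Then $X_t$ is a polynomial in $Z_0$ whose leading coefficient does not involve the noise. By an inequality of \citet{polya}, the leading coefficient alone limits the size of the set on which a polynomial is small. We apply this observation to the whole unnormalized iterate, viewed as a polynomial in the initialization.

The ingredients are classical. In complex dynamics, the leading coefficient determines the capacity of a Julia set \citep{brolin}, and the growth of unnormalized iterates defines the Green function of a homogeneous map \citep{hp}. \citet{herman} used a related subharmonicity argument to bound Lyapunov exponents from below. \citet{friedland} used iterates of the power map to bound the operator norm from above. Our contribution is to use these ideas for the convergence of power iteration, and to construct matching examples.

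\paragraph{Future directions.}
We do not determine the exact worst-case constant in model \eqref{eq:model} for $k\ge5$. For signals of higher rank, we show that an iterate reaches the span of the components (Remark~\ref{rem:rank}), but not that the iteration selects one of them.

\subsection{Organization}

Section~\ref{sec:main} states the results. Section~\ref{sec:proof} proves the main theorem, and Section~\ref{sec:examples} constructs the examples. The appendices contain two standard lemmas and the remaining proofs.

\subsection{Notation}

We fix $k\ge3$, write $d=k-1$, and assume $n\ge3$. The Euclidean norm is $\|\cdot\|$, and $\Pi^\perp$ is the projection onto $v^\perp$. The operator norm $\op{\bT}$ is the maximum of $\langle\bT,x_1\otimes\dots\otimes x_k\rangle$ over unit vectors. We write $\bT[x]$ for the vector with entries $\langle\bT,e_i\otimes x^{\otimes d}\rangle$, so that $\|\bT[x]\|\le\op{\bT}\|x\|^d$.

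Every homogeneous polynomial $H$ of degree $k$ has the form $H(x)=\langle\bT,x^{\otimes k}\rangle$ for a unique symmetric $\bT$. In that case $\bT[x]=\nabla H(x)/k$, and $\op{\bT}=\max_{\Sph}|H|$ by a theorem of \citet{banach}. For $x$ uniform on $\Sph$ and $s\ge0$, we let
\[
\Psi_n(s):=\PP\big(|\langle x,e_1\rangle|\le s\big)
\]
be the measure of an equatorial band. It satisfies $\Psi_n(s)\le s\sqrt n$ (Lemma~\ref{lem:psi}).

\section{Main results}\label{sec:main}

\subsection{Tensor power iteration}

Let $x^0$ be uniform on $\Sph$, and define
\begin{equation}\label{eq:tpi}
\rho_t=\|\bT[x^t]\|,\qquad x^{t+1}=\bT[x^t]/\rho_t,
\end{equation}
with $x^{t+1}=0$ if $\rho_t=0$. The tensor is deterministic, and probabilities refer to $x^0$. A random tensor that is independent of $x^0$ is handled by conditioning.

In Sections~\ref{sec:conv} and~\ref{sec:worst} we consider model \eqref{eq:model} under the single assumption
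\begin{equation}\label{eq:assume}
\op{\bE}\le\kappa\lambda,\qquad 0<\kappa\le8^{-k}.
\end{equation}
The noise need not be symmetric and may depend on $v$. We measure the error of an iterate by $\ell(x):=(1-\langle x,v\rangle^2)^{1/2}$. The convergence time and the normalized signal-to-noise ratio are
\[
\tau:=\inf\{t\ge0:\ \ell(x^s)\le2\kappa\text{ for all }s\ge t\},\qquad
\Gamma:=\frac{1}{\kappa\,n^{(k-2)/2}}.
\]

\subsection{Convergence analysis}\label{sec:conv}

Define
\[
\beta_t:=\frac{1-d^{-t}}{k-2},\qquad
\bar\kappa:=\frac{\kappa}{(1-2\kappa)\sqrt{1-(3\kappa)^{2/d}}}.
\]
Under \eqref{eq:assume} we have $\kappa\le\bar\kappa\le2\kappa$. Moreover, $\bar\kappa/\kappa\to1$ as $\kappa\to0$.

\begin{thm}\label{thm:main}
Assume \eqref{eq:assume}. For every integer $t\ge1$,
\[
\PP(\tau>t+3)\le\Psi_n\big(2\bar\kappa^{\,\beta_t}\big).
\]
In particular, $\PP(\tau=\infty)\le\Psi_n\big(2\bar\kappa^{1/(k-2)}\big)$.
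\end{thm}

The theorem bounds the measure of the failing initializations by that of a band. It does not say that they lie in this band. We prove it in Section~\ref{sec:proof}, and derive the following consequences in Appendix~\ref{app:cor}.

\begin{cor}\label{cor:main}
Assume \eqref{eq:assume}.
\begin{enumerate}
\item[(a)] If $\Gamma>1$, then with probability at least $1-4\Gamma^{-1/(2k-4)}$,
\[
\tau\le t_*+4,\qquad\text{where}\quad t_*:=\log_{k-1}\Big(2+(k-2)\frac{\log n}{\log\Gamma}\Big).
\]
\item[(b)] Suppose that $\kappa\to0$ and $\Gamma\to0$ as $n\to\infty$. Fix $\eta>0$, and choose integers $t_n$ with $d^{t_n}/\log n\to\infty$. Perform
\[
N=\Big\lceil\exp\big((2+\eta)\,\Gamma^{-2/(k-2)}\big)\Big\rceil
\]
independent runs, and keep the one with the largest $\rho_{t_n+3}$. With probability $1-o(1)$, this run satisfies $\ell(x^{t_n+4})\le2\kappa$.
\end{enumerate}
\end{cor}

\begin{rem}
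Suppose that $\bE$ has independent centered entries with bounded sub-Gaussian norms, or is the symmetrization of such a tensor. Then $\op{\bE}\le C\sqrt n$ with probability $1-o(1)$ \citep{ts}, so we may take $\Gamma=\gamma/C$. For $\gamma\to\infty$, part (a) extends the upper bound of \citet{wz} to these models, and replaces its factor $1+o(1)$ by an additive constant. Part (b) gives a polynomial running time when $\gamma=c(\log n)^{-(k-2)/2}$, for any fixed $c>0$.
\end{rem}

\subsection{The worst noise}\label{sec:worst}

Set $c_3=c_4=2$, and $c_k=1$ for $k\ge5$.

\begin{thm}\label{thm:sharp}
\begin{enumerate}
\item[(a)] For every $\eta\in(0,1)$ there is $\kappa_0=\kappa_0(k,\eta)>0$ with the following property. For all $n$, $\lambda$, $v$ and $\kappa\le\kappa_0$, some symmetric $\bE$ satisfies \eqref{eq:assume} and
\[
\PP\Big(|\langle x^t,v\rangle|\le2\kappa^{1/(k-2)}\text{ for all }t\ge0\Big)\ge\Psi_n\big((c_k-\eta)\kappa^{1/(k-2)}\big).
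\]
\item[(b)] If $\Gamma\to\infty$ as $n\to\infty$, there are symmetric tensors $\bE$ satisfying \eqref{eq:assume} for which $\tau\ge t_*-2$ with probability $1-o(1)$.
\end{enumerate}
\end{thm}

\begin{rem}
Let $k\in\{3,4\}$. Theorems~\ref{thm:main} and~\ref{thm:sharp}, with Lemma~\ref{lem:psi}, give for every fixed $\Gamma>0$
\[
\lim_{n\to\infty}\ \sup_{\op{\bE}\le\kappa\lambda}\PP(\tau=\infty)=\PP\big(|Z|\le2\,\Gamma^{-1/(k-2)}\big).
\]
They also show that the constant $2$ in Corollary~\ref{cor:main}(b) is optimal. For a suitable noise tensor, $\exp((2-\eta)\Gamma^{-2/(k-2)})$ runs all fail with high probability, however long they are. By contrast, under i.i.d.\ Gaussian noise a single long run succeeds whenever $\Gamma\gg(\log n)^{-(k-2)/2}$ \citep{wz}. This is the part of the Gaussian picture that needs randomness.
\end{rem}

The next proposition shows that Theorem~\ref{thm:main} depends both on fixing the noise before the start is drawn and on the choice of algorithm.

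\begin{prop}\label{prop:limits}
\begin{enumerate}
\item[(a)] For every unit vector $x$ with $|\langle x,v\rangle|<\kappa^{1/(k-1)}$, there is an $\bE$ with $\op{\bE}\le\kappa\lambda$ for which $x$ is a fixed point of \eqref{eq:tpi}.
\item[(b)] Let $k$ be odd. There is a symmetric $\bE$ with $\op{\bE}=\kappa\lambda$ for which the band $\{x:|\langle x,v\rangle|\le(\kappa/k)^{1/(k-1)}\}$ is invariant under the gradient flow of $\langle\bT,x^{\otimes k}\rangle$ on $\Sph$.
\end{enumerate}
\end{prop}

In both cases a uniform start fails with high probability when $1/\kappa\ll n^{(k-1)/2}$. The two thresholds of \citet{rm} are therefore both worst-case thresholds. The larger one applies when the noise may depend on the initialization, and the smaller one when it may not.

\subsection{Arbitrary tensors}\label{sec:arbitrary}

We now drop model \eqref{eq:model}. Since $\rho_t=\langle\bT,x^{t+1}\otimes(x^t)^{\otimes d}\rangle$, each step of \eqref{eq:tpi} gives a feasible value for the problem that defines $\op{\bT}$.

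\begin{thm}\label{thm:sym}
\begin{enumerate}
\item[(a)] For every symmetric $\bT\ne0$, every $\theta\in(0,1)$ and every integer $t\ge1$,
\[
\PP\Big(\max_{s<t}\rho_s\le\theta\op{\bT}\Big)\le\Psi_n\big(2\theta^{\beta_t}\big).
\]
\item[(b)] The constant $2$ is optimal for every $k$. Given $\eta\in(0,1)$, for all $n$ and all $\theta\le\theta_0(k,\eta)$, some symmetric $\bT\neq0$ satisfies
\[
\PP\Big(\sup_{s\ge0}\rho_s\le\theta\op{\bT}\Big)\ge\Psi_n\big((2-\eta)\theta^{1/(k-2)}\big).
\]
\end{enumerate}
\end{thm}

For tensors that are not symmetric, the usual algorithm is the alternating power method, also known as rank-one alternating least squares. It produces unit vectors $x_t$, where $x_t$ belongs to mode $t$ modulo $k$. The initial vectors $x_{2-k},\dots,x_0$ are independent and uniform on $\Sph$. For $t\ge1$,
\begin{equation}\label{eq:als}
\sigma_t=\|\bT[x_{t-1},\dots,x_{t-d}]\|,\qquad x_t=\bT[x_{t-1},\dots,x_{t-d}]/\sigma_t,
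\end{equation}
where each vector is contracted in its own mode. Thus $\sigma_t$ is the value of the multilinear form at the $k$ most recent vectors.

\begin{thm}\label{thm:als}
\begin{enumerate}
\item[(a)] For every $\bT\ne0$, every $\theta\in(0,1)$ and every integer $t\ge1$,
\[
\PP\big(\sigma_t>\theta\op{\bT}\big)\ge\Big(1-\Psi_n\big(2\theta^{(1-(2/3)^t)/(k-2)}\big)\Big)^{k-1}.
\]
\item[(b)] If $\theta_nn^{(k-2)/2}\to\infty$, there are tensors $\bT\ne0$ for which $\sup_t\sigma_t\le\theta_n\op{\bT}$ with probability $1-o(1)$.
\end{enumerate}
\end{thm}

\begin{rem}\label{rem:ratio}
Take $\theta=(y/\sqrt n)^{k-2}$ with $n^{-1/2}\le y<\sqrt n$, and take $(3/2)^t\ge\log n$. In part (a) of either theorem, the argument of $\Psi_n$ is then at most $2ey/\sqrt n$. Both methods therefore reach the value $(y/\sqrt n)^{k-2}\op{\bT}$ in $O(\log\log n)$ steps, with probability at least $1-6ky$. For $y=\sqrt{\log n}$, they reach it with probability at least $n^{-O(1)}$ by Lemma~\ref{lem:psi}.
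\end{rem}

\begin{rem}\label{rem:rank}
Let $\bT=\bS+\bE$, where $\bE$ is symmetric and $\bS=\sum_i\lambda_iv_i^{\otimes k}$ has any rank and any components. The distance from $x^{s+1}$ to $U=\mathrm{span}\{v_i\}$ is at most $\op{\bE}/\rho_s$. By Remark~\ref{rem:ratio}, if $\op{\bS}/\op{\bE}\gg n^{(k-2)/2}$, then with high probability one of the first $O(\log\log n)$ iterates is within $o(1)$ of $U$. In the same way, \eqref{eq:als} recovers an asymmetric spike $\lambda v_1\otimes\dots\otimes v_k$ under arbitrary noise when $\lambda/\op{\bE}\gg n^{(k-2)/2}$.
\end{rem}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

We follow the normalizing constants $\rho_t$ instead of the correlation with $v$. A run can fail only if every $\rho_t$ stays at the level of the noise. A weighted product of these constants is the norm of a polynomial in $x^0$. This polynomial is large at $v$, so it cannot be small on much of the sphere.

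\subsection{Reduction to a polynomial inequality}

\subsubsection*{The unnormalized iterates}

Let $P_0(x)=x$ and $P_{t+1}(x)=\bT[P_t(x)]$. Each coordinate of $P_t$ is a homogeneous polynomial of degree $d^t$. By homogeneity, $P_t(x^0)=\|P_t(x^0)\|\,x^t$ and $\|P_{t+1}(x^0)\|=\|P_t(x^0)\|^d\rho_t$. Hence, for every starting point $x^0\in\Sph$,
\begin{equation}\label{eq:product}
\|P_t(x^0)\|^{1/d^t}=\prod_{s=0}^{t-1}\rho_s^{\,d^{-s-1}},\qquad\text{and}\qquad\sum_{s=0}^{t-1}d^{-s-1}=\beta_t.
\end{equation}
The exponent $\beta_t$ increases from $\beta_1=1/(k-1)$ to $1/(k-2)$. These two values correspond to the two thresholds in the introduction.

\subsubsection*{A small-ball lemma}

The next lemma is a spherical form of P\'olya's inequality. What matters is that its right-hand side does not depend on the degree.

\begin{lem}\label{lem:smallball}
Let $P:\R^n\to\R^m$ be a homogeneous polynomial map of degree $D\ge1$, and let $v\in\Sph$ satisfy $P(v)\ne0$. If $x$ is uniform on $\Sph$, then for every $b>0$,
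\[
\PP\big(\|P(x)\|\le b^D\|P(v)\|\big)\le\Psi_n(2b).
\]
\end{lem}

\begin{proof}
We may assume $2b<1$. Write $x=u\cos\varphi+v\sin\varphi$. Here $u$ is uniform on the unit sphere of $v^\perp$, and $\varphi\in(-\pi/2,\pi/2)$ is independent of $u$, with density proportional to $\cos^{n-2}\varphi$. We condition on $u$.

By homogeneity, the polynomial
\[
q(z)=\frac{\langle P(u+zv),P(v)\rangle}{\|P(v)\|^2}
\]
is monic of degree $D$. Let $z_1,\dots,z_D$ be its complex roots, and put $\varphi_j=\arctan(\mathrm{Re}\,z_j)$. We use the Cauchy--Schwarz inequality, and then the bound $|w-z_j|\ge|w-\mathrm{Re}\,z_j|$ for real $w$, to get
\[
\frac{\|P(x)\|}{\|P(v)\|}\ge\cos^D\!\varphi\;|q(\tan\varphi)|
\ge\prod_{j=1}^D|\sin\varphi-\tan\varphi_j\cos\varphi|
\ge\prod_{j=1}^D|\sin(\varphi-\varphi_j)|.
\]
The last product equals $2^{-D}|Q(e^{2i\varphi})|$, where $Q(\zeta)=\prod_j(\zeta-e^{2i\varphi_j})$ is monic. So the event in the lemma implies $|Q(e^{2i\varphi})|\le(2b)^D$.

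By Lemma~\ref{lem:capacity}, this confines $e^{2i\varphi}$ to a set of arc length at most $4\arcsin(2b)$. Thus $\varphi$ lies in a set of Lebesgue measure at most $2\arcsin(2b)$. The density of $\varphi$ is even and nonincreasing in $|\varphi|$, so such a set has probability at most $\PP(|\varphi|\le\arcsin(2b))=\Psi_n(2b)$. Averaging over $u$ finishes the proof.
\end{proof}

\subsection{Convergence of tensor power iteration}

Multiplying $\bT$ by a positive constant does not change the iterates, so we take $\lambda=1$. Then $\bT[x]=\langle x,v\rangle^dv+\bE[x]$, and $\|\bE[x]\|\le\kappa$ on $\Sph$. Since $\Pi^\perp\bT[x]=\Pi^\perp\bE[x]$, we obtain
\begin{equation}\label{eq:onestep}
\rho_s\ge|\langle x^s,v\rangle|^d-\kappa,\qquad\text{and}\qquad\ell(x^{s+1})\le\kappa/\rho_s\quad\text{if }\rho_s>0.
\end{equation}
We first show that a single $\rho_s$ slightly above the noise level forces convergence. Let
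\[
\rho_*:=\kappa\big(1-(3\kappa)^{2/d}\big)^{-1/2}=(1-2\kappa)\bar\kappa.
\]

\begin{lem}\label{lem:capture}
Consider \eqref{eq:tpi} started from any unit vector. If $\rho_s\ge\rho_*$, then $\ell(x^j)\le2\kappa$ for all $j\ge s+4$. If $x^0=v$, then $\rho_j\ge1-2\kappa$ for all $j\ge0$.
\end{lem}

\begin{proof}
The function $F(\rho)=(1-\kappa^2/\rho^2)^{d/2}-\kappa$ is increasing on $[\kappa,\infty)$. By \eqref{eq:onestep}, $\rho_{j+1}\ge F(\rho_j)$ whenever $\rho_j\ge\kappa$. Using $\kappa\le8^{-d-1}$ and Bernoulli's inequality, we find
\[
F(\rho_*)=2\kappa,\qquad F(2\kappa)=(3/4)^{d/2}-\kappa\ge2^{-d},\qquad
F(2^{-d})\ge1-\tfrac d2\,4^d\kappa^2-\kappa\ge1-2\kappa.
\]
Since $1-2\kappa\ge2^{-d}$, once some $\rho_j$ is at least $2^{-d}$, all later ones are at least $1-2\kappa$.

If $\rho_s\ge\rho_*$, it follows that $\rho_j\ge1-2\kappa\ge1/2$ for all $j\ge s+3$. The first claim now follows from \eqref{eq:onestep}. If $x^0=v$, then $\rho_0\ge1-\kappa$, which gives the second claim.
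\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By \eqref{eq:product} and the second claim of Lemma~\ref{lem:capture},
\[
\|P_t(v)\|^{1/d^t}\ge(1-2\kappa)^{\beta_t}>0.
\]
Suppose that $\tau>t+3$. By the first claim, $\rho_s<\rho_*$ for every $s\le t-1$. Using \eqref{eq:product} again,
\[
\|P_t(x^0)\|^{1/d^t}\le\rho_*^{\,\beta_t}\le\bar\kappa^{\,\beta_t}\,\|P_t(v)\|^{1/d^t}.
\]
Lemma~\ref{lem:smallball}, with $D=d^t$ and $b=\bar\kappa^{\,\beta_t}$, bounds the probability of this event by $\Psi_n(2\bar\kappa^{\,\beta_t})$. Letting $t\to\infty$ gives the bound on $\PP(\tau=\infty)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sym}(a)]
Let $v$ maximize $|\langle\bT,x^{\otimes k}\rangle|$ over $\Sph$. Then $|\langle\bT[v],v\rangle|=\op{\bT}\ge\|\bT[v]\|$, so $\bT[v]=\pm\op{\bT}v$. By \eqref{eq:product}, $\|P_t(v)\|^{1/d^t}=\op{\bT}^{\beta_t}$. If $\max_{s<t}\rho_s\le\theta\op{\bT}$, then \eqref{eq:product} also gives $\|P_t(x^0)\|^{1/d^t}\le\theta^{\beta_t}\|P_t(v)\|^{1/d^t}$. Apply Lemma~\ref{lem:smallball} with $b=\theta^{\beta_t}$.
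\end{proof}

\section{Extremal examples}\label{sec:examples}

For the preceding proof to be tight, the noise must have nearly its full norm at every iterate. In addition, the polynomial $q$ must be nearly extremal in P\'olya's inequality, which suggests Chebyshev polynomials. We arrange these two features in turn.

Throughout this section, $a\in(0,1)$ is a parameter, and we write
\[
x=p+zv\quad\text{with }p\perp v,\qquad y(x):=\frac{z}{a\|p\|}\quad\text{for }p\neq0.
\]
The ratio $y(x)$ is unchanged when $x$ is normalized. For $L>0$, the band $B_L:=\{x\in\Sph:|z|\le La\|p\|\}$ satisfies
\begin{equation}\label{eq:band}
\PP(x^0\in B_L)=\Psi_n\big(La/\sqrt{1+L^2a^2}\big).
\end{equation}

\subsection{Noise of constant strength}

There is a homogeneous polynomial $R$ of degree $k$ on $v^\perp$ with
\begin{equation}\label{eq:eikonal}
|R(p)|\le\|p\|^k,\qquad\|\nabla R(p)\|=k\|p\|^{d}.
\end{equation}
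For even $k$, take $R(p)=\|p\|^k$. For odd $k$, write $p=(p_1,p')$ in orthonormal coordinates and take $R(p)=\mathrm{Re}\,(p_1+i\|p'\|)^k$, a classical solution of this eikonal equation. It is a polynomial because only even powers of $\|p'\|$ appear. The second identity in \eqref{eq:eikonal} holds because the gradient of $\mathrm{Re}\,\zeta^k$ in the plane has length $k|\zeta|^{d}$.

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(b), and of (a) for $k\ge5$]
By scaling we may take $\lambda=1$. Put $a=\kappa^{1/(k-2)}$, and let $\bT$ be the symmetric tensor of $z^k+\kappa R(p)$. By \eqref{eq:eikonal}, assumption \eqref{eq:assume} holds. Moreover $\langle\bT[x],v\rangle=z^d$ and $\|\Pi^\perp\bT[x]\|=a^{d-1}\|p\|^d$. Therefore
\[
y(x^{t+1})=y(x^t)^d.
\]
So $B_1$ is invariant, and \eqref{eq:band} gives (a) with the constant $1$.

For (b), note that $1/a=\sqrt n\,\Gamma^{1/(k-2)}$. Since $\Gamma\to\infty$, we have $|y(x^0)|\le\Gamma^{2/(k-2)}$ with probability $1-o(1)$. If $\tau<\infty$, then $x^\tau$ has $|z|\ge\|p\|$, so $|y(x^0)|^{d^\tau}\ge1/a$. Taking logarithms gives
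\[
d^{\tau}\ge\frac{\log(1/\kappa)}{2\log\Gamma}=\frac{d^{t_*}}{4}\ge d^{\,t_*-2}.\qedhere
\]
\end{proof}

\subsection{Chebyshev noise}

Fix $L\in(0,2)$. Let $C_d$ be the Chebyshev polynomial, defined by $C_d(\cos\varphi)=\cos(d\varphi)$, and set
\[
f(y)=2(L/2)^d\,C_d(y/L),\qquad g(y)=k\int_0^yf(w)\,\mathrm dw.
\]
Then $f$ is monic of degree $d$, and $|f|\le L':=L(L/2)^{d-1}<L$ on $[-L,L]$. The polynomial $g$ is monic of degree $k$ and contains only the powers $y^{k-2j}$. Consequently
\begin{equation}\label{eq:H}
H(x):=(a\|p\|)^k\,g\big(y(x)\big)+a^{k-2}R(p)
\end{equation}
extends to a homogeneous polynomial of degree $k$, with $H(v)=1$. Let $\bT$ be its symmetric tensor, and put $M=\max_{|y|\le L}|g(y)-yf(y)|$. The constants $L'$ and $M$ do not depend on $n$ or $a$.

\begin{lem}\label{lem:trap}
If $Ma^2\le1-L'/L$, then $B_L$ is invariant under \eqref{eq:tpi}, and $\|\bT[x]\|\le a^{k-2}(1+La+Ma^2)$ on $B_L$.
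\end{lem}

\begin{proof}
Let $x\in B_L$ and $y=y(x)$. Differentiating \eqref{eq:H} gives
\[
\langle\bT[x],v\rangle=a^d\|p\|^df(y),\qquad
\Pi^\perp\bT[x]=\frac{a^{k-2}}{k}\nabla R(p)+a^k\|p\|^{d-1}\big(g(y)-yf(y)\big)\,p.
\]
By \eqref{eq:eikonal}, $\|\Pi^\perp\bT[x]\|=a^{d-1}\|p\|^d(1+\delta)$ for some $|\delta|\le Ma^2<1$. Hence
\[
\big|y(\bT[x])\big|=\frac{|f(y)|}{1+\delta}\le\frac{L'}{1-Ma^2}\le L.
\]
Adding the lengths of the two components of $\bT[x]$ gives the norm bound.
\end{proof}

In the next two proofs we take $L=2-\eta/2$. Lemma~\ref{lem:trap} then applies whenever $a$ is below a constant that depends only on $k$ and $\eta$.

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(a) for $k\in\{3,4\}$]
For $k=3$ we have $f(y)=y^2-L^2/2$, and
\[
H(x)=z^3+\Big(aR(p)-\tfrac32L^2a^2z\|p\|^2\Big).
\]
This is model \eqref{eq:model} with $\lambda=1$ and $\op{\bE}\le a+6a^2$. We choose $a$ so that $a+6a^2=\kappa$.

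For $k=4$ we have $f(y)=y^3-\frac34L^2y$, and
\[
H(x)=(1-a^2)z^4+a^2\Big(z^4-\tfrac32L^2z^2\|p\|^2+\|p\|^4\Big).
\]
On $\Sph$ the last bracket equals $1-(2+\frac32L^2)z^2\|p\|^2$. It lies in $[-1,1]$ because $z^2\|p\|^2\le1/4$. This is model \eqref{eq:model} with $\lambda=1-a^2$ and $\op{\bE}\le a^2$. We choose $a$ so that $a^2/(1-a^2)=\kappa$.

In both cases $a\le\kappa^{1/(k-2)}$, and $a/\kappa^{1/(k-2)}\to1$ as $\kappa\to0$. By Lemma~\ref{lem:trap}, a run started in $B_L$ has $|\langle x^t,v\rangle|\le La\le2\kappa^{1/(k-2)}$ for all $t$. The probability bound follows from \eqref{eq:band}, and rescaling $\bT$ gives any prescribed $\lambda$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sym}(b)]
Choose $a$ so that $a^{k-2}(1+La+Ma^2)=\theta$. Then $a/\theta^{1/(k-2)}\to1$ as $\theta\to0$. Since $\op{\bT}\ge H(v)=1$, the claim follows from Lemma~\ref{lem:trap} and \eqref{eq:band}.
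\end{proof}

\subsection{Adaptive noise and gradient flow}

\begin{proof}[Proof of Proposition~\ref{prop:limits}]
Take $\lambda=1$ and write $z=\langle x,v\rangle$. For (a), put $\delta=\kappa-|z|^d>0$ and $\bE=(\delta x-z^dv)\otimes x^{\otimes d}$. Then $\op{\bE}\le\kappa$ and $\bT[x]=\delta x$.

For (b), let $\bE$ be the symmetric tensor of $-\kappa\langle x,v\rangle\|x\|^{k-1}$, which is a polynomial because $k$ is odd. Its operator norm is $\kappa$. On $\Sph$ the objective equals $z^k-\kappa z$, so the flow satisfies $\dot z=(1-z^2)(kz^{k-1}-\kappa)$. The points $z=\pm(\kappa/k)^{1/(k-1)}$ are stationary, and the interval between them is therefore invariant.
\end{proof}

\appendix

\section{Technical lemmas}

\begin{lem}[Sublevel sets on the circle]\label{lem:capacity}
Let $Q$ be a monic complex polynomial of degree $D\ge1$, and let $r\in(0,1)$. The set $K=\{\zeta:|\zeta|=1,\ |Q(\zeta)|\le r^D\}$ has arc length $|K|\le4\arcsin r$.
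\end{lem}

\begin{proof}
We use two classical facts about logarithmic capacity. First, the set $\{\zeta\in\mathbb C:|Q(\zeta)|\le r^D\}$ has capacity $r$ \citep[Theorem~5.2.5]{ransford}. Second, a compact subset $K$ of the unit circle has capacity at least $\sin(|K|/4)$ \citep[Theorem~5.3.2]{ransford}. Capacity is monotone under inclusion, so $\sin(|K|/4)\le r$. The claim follows because $|K|/4\le\pi/2$.
\end{proof}

\begin{lem}[Measure of a band]\label{lem:psi}
We have $\Psi_n(s)\le s\sqrt n$ for all $s\ge0$, and $\Psi_n(y/\sqrt n)\to\PP(|Z|\le y)$ for fixed $y\ge0$. If $y\to\infty$ and $y=o(\sqrt n)$, then
\[
1-\Psi_n(y/\sqrt n)=\exp\big(-(1+o(1))\,y^2/2\big).
\]
\end{lem}

\begin{proof}
The variable $\sqrt n\langle x,e_1\rangle$ has density $\omega_n(1-w^2/n)^{(n-3)/2}$ on $[-\sqrt n,\sqrt n]$, where $\omega_n\le(2\pi)^{-1/2}$ and $\omega_n\to(2\pi)^{-1/2}$. This gives the first two claims. For the third, the lower bound follows by integrating over $[y,y+1]$, and the upper bound follows from $1-w^2/n\le e^{-w^2/n}$.
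\end{proof}

\section{Proof of Corollary~\ref{cor:main}}\label{app:cor}

By the definitions of $\beta_t$ and $\Gamma$,
\begin{equation}\label{eq:scale}
\sqrt n\,\kappa^{\beta_t}=\Big(\Gamma^{-1}\kappa^{-d^{-t}}\Big)^{1/(k-2)}.
\end{equation}

For (a), let $t=\lceil t_*\rceil\ge1$. Then $d^t\ge d^{t_*}=2\log(1/\kappa)/\log\Gamma$, so $\kappa^{-d^{-t}}\le\Gamma^{1/2}$. We combine Theorem~\ref{thm:main}, Lemma~\ref{lem:psi} and \eqref{eq:scale} with $\bar\kappa\le2\kappa$ and $\beta_t\le1$. This gives
\[
\PP(\tau>t+3)\le4\sqrt n\,\kappa^{\beta_t}\le4\,\Gamma^{-1/(2k-4)}.
\]
Since $t+3\le t_*+4$, part (a) follows.

For (b), we have $\Gamma<1$ for large $n$, so $\log(1/\kappa)=O(\log n)$ and $\kappa^{-d^{-t_n}}\to1$. By \eqref{eq:scale},
\[
2\sqrt n\,\bar\kappa^{\,\beta_{t_n}}=(2+o(1))\,\Gamma^{-1/(k-2)}.
\]
This quantity tends to infinity, and it is $o(\sqrt n)$ because $\kappa\to0$. By Theorem~\ref{thm:main} and Lemma~\ref{lem:psi}, each run has $\tau\le t_n+3$ with probability at least $\exp(-(2+o(1))\Gamma^{-2/(k-2)})$. So, with probability $1-o(1)$, at least one of the $N$ runs does.

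Take $\lambda=1$. By \eqref{eq:onestep}, such a run has $\rho_{t_n+3}\ge(1-4\kappa^2)^{d/2}-\kappa\ge1/2$. The selected run then also has $\rho_{t_n+3}\ge1/2$, and \eqref{eq:onestep} gives $\ell(x^{t_n+4})\le2\kappa$.\qed

\section{Proof of Theorem~\ref{thm:als}}

\subsection*{The unnormalized iterates}

Since $\bT\ne0$, we have $\sigma_1>0$ almost surely. The vectors $x_{t+1}$ and $x_{t-d}$ belong to the same mode, and $x_{t+1}$ maximizes the multilinear form over that mode. Hence $\sigma_{t+1}\ge\sigma_t$, and \eqref{eq:als} is almost surely well defined.

Let $Y_t=x_t$ for $2-k\le t\le0$, and let $Y_t=\bT[Y_{t-1},\dots,Y_{t-d}]$ for $t\ge1$. For $t\ge1$, the vector $Y_t$ is a polynomial in the $d$ initial vectors. It is homogeneous of some degree $D_{t,j}\ge1$ in the $j$-th of them. Its total degree $D_t=\sum_jD_{t,j}$ satisfies
\[
D_t=1\quad(t\le0),\qquad D_t=D_{t-1}+\dots+D_{t-d}\quad(t\ge1).
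\]
Since $D_t\ge D_{t-1}+D_{t-2}$ for $t\ge1$, induction gives $D_t\ge(3/2)^t$.

Put $A_t=(D_t-1)/(k-2)$. Then $A_t=0$ for $t\le0$, and $A_t=1+A_{t-1}+\dots+A_{t-d}$ for $t\ge1$. By multilinearity, $\|Y_t\|=\sigma_t\prod_{i=1}^d\|Y_{t-i}\|$. As $\sigma_t$ is nondecreasing, a second induction gives
\begin{equation}\label{eq:sandwich}
\sigma_1^{A_t}\le\|Y_t\|\le\sigma_t^{A_t}\qquad(t\ge1).
\end{equation}

\subsection*{Part (a)}

Let the unit vectors $v_1,\dots,v_k$ attain $\op{\bT}$. The contraction of $\bT$ with all of them except $v_j$ has norm at most $\op{\bT}$, and its inner product with $v_j$ is $\op{\bT}$. It therefore equals $\op{\bT}v_j$. So the run started from $(v_2,\dots,v_k)$ has $\|Y_t\|=\op{\bT}^{A_t}$.

We now replace these starting vectors by the random ones, one at a time. For $0\le j\le d$, let $M_j$ be the value of $\|Y_t\|$ after the first $j$ replacements. Thus $M_0=\op{\bT}^{A_t}$, and $M_d$ is the value for the actual run. Put $b=\theta^{A_t/D_t}$. Conditionally on the first $j-1$ random vectors, and provided $M_{j-1}>0$, Lemma~\ref{lem:smallball} shows that
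\[
M_j>b^{D_{t,j}}M_{j-1}
\]
with probability at least $1-\Psi_n(2b)$. Hence all $d$ inequalities hold with probability at least $(1-\Psi_n(2b))^d$. In that case \eqref{eq:sandwich} gives
\[
\sigma_t^{A_t}\ge M_d>b^{D_t}M_0=(\theta\op{\bT})^{A_t}.
\]
Finally, $A_t/D_t=(1-1/D_t)/(k-2)$, so $b\le\theta^{(1-(2/3)^t)/(k-2)}$. This proves (a).

\subsection*{Part (b)}

We may assume $\theta_n\le1$. Let $\bW$ be a standard Gaussian tensor in $(v^\perp)^{\otimes k}$, independent of the initialization. There is a constant $C=C(k)$ such that $\op{\bW}\le C\sqrt n$ with probability $1-o(1)$ \citep{ts}. Set
\[
\mu=\frac{\theta_n}{C+1},\qquad h=(\mu/2)^{1/(k-2)},\qquad\bT=v^{\otimes k}+\frac{\mu}{\sqrt n}\bW.
\]
Then $\op{\bT}\ge1$, $h\le1$, and $h\sqrt n\to\infty$.

Write the $j$-th initial vector as $p_j+z_jv$ with $p_j\perp v$. With probability $1-o(1)$, we have $|z_j|\le h\|p_j\|$ for all $j$. The contraction of $\bW$ with the unit vectors $p_j/\|p_j\|$ is a standard Gaussian vector in $v^\perp$, so its norm is at least $\sqrt n/2$ with probability $1-o(1)$. We work on the intersection of these two events with $\{\op{\bW}\le C\sqrt n\}$.

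The components of $Y_t$ along $v$ and in $v^\perp$ evolve separately. The second is the unnormalized iterate for the tensor $\mu\bW/\sqrt n$, started from the vectors $p_j$. By homogeneity and the lower bound in \eqref{eq:sandwich},
\[
|\langle Y_t,v\rangle|=\prod_j|z_j|^{D_{t,j}},\qquad
\|\Pi^\perp Y_t\|\ge(\mu/2)^{A_t}\prod_j\|p_j\|^{D_{t,j}}.
\]
The ratio of these quantities is at most $h^{D_t-(k-2)A_t}=h$. Thus $|\langle x_t,v\rangle|\le h$ for all $t$, and
\[
\sigma_t\le h^d+C\mu\le(C+1)\mu=\theta_n\le\theta_n\op{\bT}.
\]
This holds with probability $1-o(1)$ over $\bW$ and the initialization together. By Fubini's theorem, it holds with probability $1-o(1)$ over the initialization for some fixed value of $\bW$.\qed

\end{document}
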